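# Residual Elimination Classifies Permuted Data with Five Sixths of the Entries Shuffled

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the outlier classification step of multi-subspace matrix recovery: given several $r$-dimensional subspaces of $\mathbb R^M$ and a partially permuted vector from one of them, find that subspace. Xie and Fan solve it by repeatedly deleting the entries with the largest least-squares residuals. Their theorem approximates the probability that the first deletion is correct. We determine this probability asymptotically for every rank, without their assumptions on the residuals, and then analyze the entire run. When at most $5/6$ of the entries are shuffled and $r\le cM$, the algorithm deletes every shuffled entry, recovers the vector exactly and returns the correct label. With single deletions, the failure probability is exponentially small. The fraction $5/6$ cannot be raised to $8/9$, even in rank one.

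## 1 Introduction

### 1.1 Background and Motivation

In record linkage and de-anonymization, the entries of a data vector may arrive in the wrong order. If the clean data lie on several subspaces, a corrupted vector must be assigned to its subspace before it can be repaired. The pipeline of Xie and Fan (2025) does this by alternating between a least-squares fit and the deletion of poorly fitted entries.

A correct first deletion says little about the outcome. Deletions are permanent, every fit depends on all earlier ones, and the shuffled entries bias the fit towards zero. We ask how much shuffling the complete procedure tolerates.

### 1.2 Related Work

Two papers are closest to ours. Yao, Peng and Tsakiris (2021) proposed least squares with recursive filtration for permuted vectors. Xie and Fan (2025) turned it into a classifier. Their Theorem 1 treats one deletion, assumes that the residuals are i.i.d. Gaussian within the shuffled and unshuffled groups, and approximates the two group maxima by normal variables.

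For general outliers, deleting one entry at a time is the algorithm GARD of Papageorgiou, Bouboulis and Theodoridis (2015), an instance of orthogonal matching pursuit. Zhang (2011) proved that matching pursuit recovers $k$-sparse vectors in $30k$ steps when the restricted isometry constant of order $31k$ is at most $1/3$. Results of this type cover a small constant shuffled fraction. They allow arbitrary corrupted values, so they cannot pass $1/2$. Our Lemma 6 adapts Zhang's idea of comparing the residual with tail sums of the sorted errors.

Other robust methods have been analyzed for sparse corruption or from a good starting point (Bhatia, Jain and Kar 2015; Slawski and Ben-David 2019; Shen and Sanghavi 2019). Suggala et al. (2019) allow a corrupted majority, but require the errors to be independent of the design, which fails for permutations. List-decodable regression handles a corrupted majority by sum-of-squares programming (Karmalkar, Klivans and Kothari 2019). We know of no earlier guarantee for residual elimination when most entries are shuffled.

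### 1.3 Contributions of This Work

We replace the approximate first-deletion formula by an asymptotically exact one (Theorem 1). Our main result proves that the unmodified algorithm succeeds up to shuffled fraction $5/6$, with rank proportional to the dimension (Theorem 2). We also show that exact recovery by this algorithm can fail from shuffled fraction $8/9$ onwards (Theorem 3).

## 2 Methodology

### 2.1 Problem Formulation

We are given $r$-dimensional subspaces $\mathcal S_1,\dots,\mathcal S_L$ of $\mathbb R^M$. One of them, denoted by $\mathcal S$, contains an unknown vector $\mathbf y$. We observe $\tilde y_i=y_{\varphi(i)}$ for an unknown permutation $\varphi$. Put
$$\mathcal A=\{i:\varphi(i)=i\},\quad \mathcal O=[M]\setminus\mathcal A,\quad M_1=|\mathcal A|,\quad M_2=|\mathcal O|,\quad \alpha=M_1/M.$$
The task is to identify $\mathcal S$ and recover $\mathbf y$.

### 2.2 Outlier Classification

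We study Algorithm 2 of Xie and Fan. Fix batch sizes $m_1,m_2,\dots$, and write $m=\max_i m_i$ and $n=M-\sum_i m_i$. For each candidate $\mathcal S_k$:

1. Start with $T=[M]$.
2. In round $i$, fit $\tilde{\mathbf y}_T$ by least squares in the restriction of $\mathcal S_k$ to $T$. Delete from $T$ the $m_i$ indices with the largest absolute residuals, breaking ties arbitrarily.
3. Refit on the final $n$ indices. Let $d_k$ be one minus the cosine of the angle between $\tilde{\mathbf y}_T$ and the restricted subspace.

The output is $\arg\min_k d_k$.

## 3 Theory for Outlier Classification

The first assumption is the data model in the appendix of Xie and Fan, without their restriction on the cycles of $\varphi$. The second is needed only for the label.

**Assumption 1.** The subspace $\mathcal S$ is uniformly distributed, with orthonormal basis $\mathbf U$. We have $\mathbf y=\mathbf U\boldsymbol\beta$ for an independent $\boldsymbol\beta\sim\mathcal N(0,\mathbf I_r/r)$. The permutation $\varphi$ is fixed and arbitrary.

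**Assumption 2.** Given $(\mathcal S,\mathbf y)$, each other candidate has a density with respect to the uniform law on $r$-dimensional subspaces.

Thus the other candidates may be arbitrarily small random perturbations of $\mathcal S$. Statements about deletions below refer to the run with the true subspace.

**Theorem 1 (first deletion).** *Under Assumption 1, let $\hat j$ maximize the absolute residual of the first fit. Put*
$$\delta=\frac rM,\qquad \lambda=\frac{2\alpha(1-\delta)}{(1-\alpha)(1-\alpha+2\alpha\delta)}.$$
*Fix $\varepsilon>0$. As $M\to\infty$, uniformly over $1\le r<M$ and permutations with $\varepsilon\le\alpha\le1-\varepsilon$,*
$$\frac{\Pr(\hat j\in\mathcal A)}{\Pr(\hat j\in\mathcal O)}=(1+o(1))\,\frac{M_1}{M_2}\sqrt{1+\lambda}\;\Gamma(1+\lambda)\left(\frac{\sqrt{\pi\log M}}{M_2}\right)^{\lambda}.$$
*In particular, $\Pr(\hat j\in\mathcal O)\to1$ if and only if $(M-r)(\log M)/M\to\infty$.*

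For fixed $\alpha$ and $\delta<1$, the error probability is $M^{-\lambda+o(1)}$. The two residual variances then have limiting ratio $1+\lambda$. With that ratio, the normal approximation of Xie and Fan predicts an error of $\exp(-\Theta(\log^2M))$, which is too small.

**Theorem 2 (the entire run).** *There are absolute constants $c,C>0$ with the following property. Suppose that Assumption 1 holds and*
$$M_2\le\tfrac56M,\qquad r\le cM,\qquad r<n\le\tfrac34M_1.$$
*Then, with probability at least $1-CM\exp(-cM/m)$:*

1. *Every shuffled index is deleted, and the final fit, extended to all coordinates, equals $\mathbf y$.*
2. *If Assumption 2 also holds, the algorithm returns the correct label, for any finite $L$.*

The choice $n=\lfloor M/8\rfloor$ works for all these permutations, so the shuffled fraction need not be known.

**Theorem 3 (failure).** *Fix $\gamma>0$. Under Assumption 1, let $r=1$, $\gamma\le\alpha\le1/9$ and $n\ge\gamma M$. With probability tending to one, for every choice of batch sizes, every fit equals $a\mathbf y$ for some $0\le a\le0.28$. In particular, shuffled indices survive.*

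Hence part 1 of Theorem 2 is false with $8/9$ in place of $5/6$, although the first deletion is then still correct with probability tending to one.

The idea behind Theorem 2 is geometric. Each deletion cuts the data by a slab around the current fit. We show that the fit approaches $\mathbf y$ fast enough for the shrinking slabs to spare more than three quarters of the unshuffled entries. We also show that errors orthogonal to $\mathbf y$ do not accumulate. Once the slabs are thin, few shuffled entries remain, and a matching pursuit argument removes them. The proofs are in Appendix B.

## 4 Conclusion and Future Directions

Residual elimination succeeds even when a large majority of the entries is shuffled. The largest fraction for which Theorem 2 can hold lies between $5/6$ and $8/9$, and we have not determined it.

Our constant $c$ is small and not explicit. As in the theory of Xie and Fan, the data are noiseless and the subspaces are known. Theorem 3 concerns recovery by this algorithm in rank one, and does not assert that the label is wrong. Noise and estimated subspaces are natural next steps.

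## Appendix A: Computational Complexity Analysis

One round costs $O(Mr^2)$ arithmetic operations. With batches of size $\lfloor cM/(3\log M)\rfloor$ there are $O(\log M)$ rounds, and the failure probability in Theorem 2 is $O(M^{-2})$. Classification and exact recovery then cost $O(LMr^2\log M)$ operations.

## Appendix B: Theory

### B.1 Assumptions and Notation

The algorithm is unaffected by a change of basis or a rescaling of $\mathbf y$. By rotation invariance, we may take $\mathcal S$ to be the column space of a standard Gaussian $M\times r$ matrix $\mathbf X$, and $\mathbf y$ to be its first column $\mathbf x$.

Write row $i$ as $(x_i,z_i)\in\mathbb R\times\mathbb R^{r-1}$, and put $q_i=(x_i,z_i,\tilde y_i)$. A coefficient vector $\theta=(a,v)$ has residual
$$R_\theta(x,z,y)=y-ax-z\cdot v.$$
Let $Q(T)$ be the residual sum of squares of the fit on $T$. Deleting a batch lowers $Q$ by at least the sum of the squared residuals of that batch.

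Let $\mu_{\mathcal A}$ and $\mu_{\mathcal O}$ be the laws of $q_i$ in the two groups. Under both, $(x,z)$ is standard Gaussian. Under the first $y=x$, and under the second $y$ is an independent standard Gaussian. Put $\mu=\alpha\mu_{\mathcal A}+(1-\alpha)\mu_{\mathcal O}$. We use the same symbols for the $(x,y)$-marginals.

The point $q_i$ depends only on rows $i$ and $\varphi(i)$. Properly three-coloring the cycles of $\varphi$ therefore splits $\mathcal O$ into three classes, each of which is an i.i.d. sample. The points in $\mathcal A$ are also i.i.d.

The standard normal density and distribution function are $\phi$ and $\Phi$. Put
$$p=\frac{\alpha}{1-\alpha},\qquad g(s)=\int_{-s}^s x^2\phi(x)\,dx,\qquad c_3=\tfrac23\phi(0),\qquad \rho=\tfrac54.$$
We use the values $\phi(\rho)=0.18264\ldots$, $1-\Phi(\rho)=0.10564\ldots$, $g(\rho)=0.33207\ldots$, $3\phi(3)=0.013295\ldots$ and $g(3)=0.97070\ldots$.

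The ratio $g(s)/s^3$ is decreasing, and
$$g(s)\le c_3s^3(1+s^2/5)^{-3/2}\le c_3s^3.\tag{1}$$
To see (1), compare derivatives using $e^{-s^2/2}\le(1+s^2/5)^{-5/2}$.

### B.2 The Target Expression

A *polygon* is a finite intersection of strips
$$P=\bigcap_u\{(x,y):|y-a_ux|\le\tau_u\}.$$
Its *width* is $t=\min_u\tau_u$. The whole plane has width $\infty$. For a trial slope $a$, write $w=y-ax$ and $\sigma=\sqrt{1+a^2}$. Our target is
$$F_P(a)=\int_P xw\,d\mu.$$
This function decreases in $a$ and vanishes at the population least-squares slope on $P$.

At abscissa $x$, the slice of $P$ is the possibly empty interval $w_-\le w\le w_+$, where
$$w_+=\min_u\{\tau_u+(a_u-a)x\},\qquad w_-=\max_u\{-\tau_u+(a_u-a)x\}.$$
The diagonal $y=x$ meets $P$ in $|x|\le s$, where $s=\min_u\tau_u/|1-a_u|$. By symmetry,
$$\frac{F_P(a)}{1-\alpha}=p(1-a)g(s)+2\int_0^\infty x\phi(x)\int_{[w_-,w_+]}w\phi(ax+w)\,dw\,dx.\tag{2}$$
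Under $\mu_{\mathcal O}$ we have $w\sim\mathcal N(0,\sigma^2)$ and $\mathbb E[x\mid w]=-aw/\sigma^2$. Hence
$$2\int_0^\infty x\phi(x)\int_{-t}^t w\phi(ax+w)\,dw\,dx=-a\,g(t/\sigma).\tag{3}$$
The inner integral in (3) is nonpositive when $a,x\ge0$.

### B.3 Prerequisite Knowledge

Besides standard concentration of Gaussian quadratic forms, we use the following facts.

**(F1)** A standard Gaussian $k\times r$ matrix has norm at most $\sqrt k+\sqrt r+u$ with probability at least $1-e^{-u^2/2}$ (Vershynin 2018).

**(F2)** Consider at most $M$ i.i.d. points and a class of sets of VC dimension $d$. With probability at least $1-e^{-2u^2/M}$, all counts are within $C\sqrt{dM}+u$ of their means (Vershynin 2018, with the bounded differences inequality). Intersections of $k$ half-spaces in $\mathbb R^{r+1}$ have VC dimension $O(rk\log(2k))$ (Blumer et al. 1989).

**(F3)** If $Y\in\mathbb R^k$ is centered Gaussian with all variances at least $s^2$, then for every $b\in\mathbb R^k$ and $u>0$,
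$$\Pr(Y\le b+u\mathbf 1)-\Pr(Y\le b)\le(u/s)\bigl(\sqrt{2\log k}+2\bigr).$$
This is Nazarov's inequality (Chernozhukov, Chetverikov and Kato 2017).

**(F4)** If events $E_i$ have a dependency graph, the probability that none occurs differs from $\exp(-\sum_i\Pr E_i)$ by at most
$$\sum_i\Pr(E_i)^2+\sum_i\sum_{j\sim i}\bigl[\Pr(E_i)\Pr(E_j)+\Pr(E_i\cap E_j)\bigr]$$
(Arratia, Goldstein and Gordon 1989).

**(F5)** For i.i.d. points with a density in a fixed dimension and an integrable function $f$, the law of large numbers for $f\mathbf 1_K$ holds uniformly over convex Borel sets $K$ (Ranga Rao 1962).

### B.4 The First Deletion

*Proof of Theorem 1.* Constants in this proof may depend on $\varepsilon$. Call a probability *negligible* if it is smaller than every fixed power of $1/M$.

**A Gaussian coupling.** Put $\hat a=\langle\mathbf x,\tilde{\mathbf y}\rangle/\|\mathbf x\|^2$ and $\mathbf w=\tilde{\mathbf y}-\hat a\mathbf x$. Given $\mathbf x$, the residual is the projection of $\mathbf w$ onto a uniform $(M-r)$-dimensional subspace of $\mathbf x^\perp$. It can therefore be written as
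$$\sqrt B\left(\sqrt B\,\mathbf w+\sqrt{1-B}\,\|\mathbf w\|\frac{\Pi\mathbf Z}{\|\Pi\mathbf Z\|}\right).$$
Here $B\sim\mathrm{Beta}(\frac{M-r}2,\frac{r-1}2)$, with $B=1$ if $r=1$. The vector $\mathbf Z$ is an independent standard Gaussian, and $\Pi$ projects onto $\{\mathbf x,\mathbf w\}^\perp$.

Except with negligible probability, $\|\mathbf x\|_\infty$ and $\|\mathbf Z\|_\infty$ are at most $\log M$, and each of
$$|\hat a-\alpha|,\quad \Bigl|\tfrac{\|\mathbf w\|^2}{M}-(1-\alpha^2)\Bigr|,\quad |B-(1-\delta)|,\quad \Bigl|\tfrac{\|\Pi\mathbf Z\|^2}{M}-1\Bigr|,\quad \|\mathbf Z-\Pi\mathbf Z\|_\infty$$
is at most $M^{-0.45}$. For large $M$, the residual divided by $\sqrt B$ is then within $M^{-1/5}$, in every coordinate, of
$$Y_i=\sqrt{1-\delta}\,(x_{\varphi(i)}-\alpha x_i)+\sqrt{\delta(1-\alpha^2)}\,Z_i.$$

On $\mathcal A$ these variables are i.i.d. with variance $\sigma_{\mathcal A}^2=(1-\alpha)(1-\alpha+2\alpha\delta)$. They are independent of those on $\mathcal O$, which have variance $\sigma_{\mathcal O}^2=(1+\lambda)\sigma_{\mathcal A}^2$. On $\mathcal O$, the cycles of $\varphi$ form a dependency graph. Correlations there are at most $2\alpha/(1+\alpha^2)$ in absolute value, which is bounded away from one.

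**The shuffled maximum.** Let
$$\Psi(u)=\Pr(|\mathcal N(0,1)|>u),\qquad G=\max_{i\in\mathcal O}|Y_i|/\sigma_{\mathcal O},\qquad V=M_2\Psi(G).$$
Two standardized neighbors both exceed $u$ in absolute value with probability $o(\Psi(u))$, as one sees from their sum and difference. Thus (F4) shows that $V$ tends in law to a unit exponential. The largest color class gives $\Pr(V>v)\le e^{-v/3}$.

**Comparing the maxima.** Up to negligible errors, $\Pr(\hat j\in\mathcal A)$ lies between the two values of
$$\mathbb E\bigl[1-(1-N_\pm/M_1)^{M_1}\bigr],\qquad N_\pm=M_1\Psi\bigl(\sqrt{1+\lambda}\,G\pm CM^{-1/5}\bigr).$$
If $1/\log M\le V\le\log^2M$, then $G\sim\sqrt{2\log M}$. The formula $\Psi(u)\sim\sqrt{2/\pi}\,e^{-u^2/2}/u$ gives
$$N_\pm=(1+o(1))\Lambda V^{1+\lambda},\qquad \Lambda=\frac{M_1}{M_2\sqrt{1+\lambda}}\left(\frac{\sqrt{\pi\log M}}{M_2}\right)^\lambda.$$
Since $\lambda$ is bounded, $M^{-C}\le\Lambda\le C$. Smaller values of $V$ contribute $o(\Lambda)$ by monotonicity, and larger values have negligible probability.

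Pass to a subsequence along which $\lambda$ and $\Lambda$ converge. If $\Lambda\to0$, uniform integrability gives $\Pr(\hat j\in\mathcal A)\sim\Lambda\Gamma(2+\lambda)$. Otherwise $\lambda\to0$, and the probability is $\Lambda/(1+\Lambda)+o(1)$. In both cases the odds are $(1+o(1))\Lambda\Gamma(2+\lambda)$, as claimed. The last assertion follows because $\lambda\asymp1-\delta$. ∎

### B.5 Bounds on the Target Expression

Fix a small $t_0>0$, and assume here that $1/6\le\alpha\le1-t_0$. Define the barrier
$$\ell(\tau)=\max\{0.16,\ 1-\tau/\rho\}.$$
Call a polygon *admissible* if $\tau_u\ge t_0$ and $\ell(\tau_u)\le a_u\le1$ for all $u$. Such a polygon contains the diagonal segment $|x|\le\rho$.

**Lemma 1 (drift).** *There is $\kappa=\kappa(t_0)>0$ such that every admissible polygon of width $t$ satisfies $F_P(\ell(t))\ge\kappa$ and $F_P(1)\le-\kappa$.*

*Proof.* For the whole plane, $F_P(a)=\alpha-a$ and the claim is clear. Otherwise let $a=\ell(t)$ and $x\ge0$.

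The narrowest strip gives $w_-\ge-t$. The function $\tau\mapsto\tau+\ell(\tau)x$ is affine up to $\tau=1.05$ and increasing afterwards. Minimizing it over $\tau\ge t$ gives
$$w_+\ge t-\Delta,\qquad \Delta=(a-0.16)(x-\rho)_+.$$
Also $s\ge t/(1-a)$, because $\tau/(1-\ell(\tau))$ is nondecreasing.

The inner integral in (2) is at least
$$\int_{-t}^{(t-\Delta)_+}w\phi(ax+w)\,dw.$$
Indeed, this quantity is nonpositive, which settles the case of an empty slice or $w_->0$. If $w_-\le0$, compare the positive and negative parts separately.

If $t\ge1.05$, then $a=0.16$ and $\Delta=0$. Since $p\ge1/5$, (2) and (3) give
$$F_P(a)/(1-\alpha)\ge(0.168-0.16)\,g(t/0.84)\ge0.008\,g(\rho).$$

If $t<1.05$, then $t=\rho(1-a)$. For $x>\rho$, the missing interval $[(t-\Delta)_+,t]$ has length at most $\Delta$, and $ax+w\ge\rho$ on it. The total loss relative to (3) is therefore at most
$$2t\phi(\rho)(a-0.16)\int_\rho^\infty x(x-\rho)\phi(x)\,dx\le0.0483\,(1-a)(a-0.16).$$
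Here the integral equals $1-\Phi(\rho)$. Next, $\sigma^2+t^2/5=1+a^2+\frac5{16}(1-a)^2\ge\frac{26}{21}$. So (1) gives $g(t/\sigma)\le0.3771(1-a)^3$, and
$$\frac{F_P(a)}{(1-\alpha)(1-a)}\ge0.0664-\bigl[0.3771\,a(1-a)^2+0.0483\,(a-0.16)\bigr].$$
Put $d=a-0.4\le0.6$. Then
$$a(1-a)^2=0.144-0.12d-0.8d^2+d^3\le0.144-0.12d-0.2d^2.$$
The bracket is thus at most $0.0659+0.0031|d|-0.075d^2<0.066$. Since $1-a\ge t_0/\rho$, the first claim follows.

Now take $a=1$. All slopes are at most one, so $w_-+w_+\le0$ for $x\ge0$. The inner integral in (2) is then at most
$$\int_0^{\max(w_+,0)}w\,[\phi(x+w)-\phi(x-w)]\,dw\le0.$$
For $0\le x\le t_0/2$ we have $w_+\ge t_0/2$. This gives a negative bound depending only on $t_0$. ∎

Errors in the directions $z$ shift the strips. To control them, put
$$P(\xi)=\bigcap_u\{|y-a_ux-\xi_u|\le\tau_u\},\qquad H(\xi)=\int_{P(\xi)}w\,d\mu.$$
If $\|\xi\|_\infty\le\omega$, then $P(\xi)$ lies between the dilates $(1\pm\omega/t_0)P$. In dimension one or two, such a dilation changes a Gaussian law by $O(\omega)$ in total variation. Hence
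$$\mu_{\mathcal A}(P(\xi)\triangle P)+\mu_{\mathcal O}(P(\xi)\triangle P)=O(\omega).\tag{4}$$
All error terms in this subsection are uniform for fixed $t_0$. In particular, they do not depend on the number of strips.

**Lemma 2 (stability).** *Let $P$ be admissible of width $t$, and let $\ell(t)\le a\le1$. As $\omega\to0$, the Lipschitz constant of $H$ on $\{\|\xi\|_\infty\le\omega\}$, for the supremum norm, is at most*
$$\mu(P)-0.007+|F_P(a)|+o(1).$$

*Proof.* Put $b=1-a$, so that $t\ge\rho b$. We bound the derivative of $H$ along a segment traversed at unit speed in the supremum norm.

**Shuffled part.** Let $w_\pm$ now denote the endpoints of the slices of $P(\xi)$, and put $f(w)=\phi(ax+w)$. The endpoints move at speed at most one. A nonempty slice therefore contributes at most
$$|w_+|f(w_+)+|w_-|f(w_-)=\int_{w_-}^{w_+}(1-wy)f(w)\,dw+2(-w_+)_+f(w_+)+2(w_-)_+f(w_-).\tag{5}$$
At most one of the last two terms is nonzero.

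Take $x\ge0$; the other side is symmetric. Each unshifted strip has nonnegative slope and contains the diagonal segment $|x|\le\rho$. Hence $ax+w_+\ge\min(x,\rho)-\omega$. It follows that $-w_+\le(x-\rho)_++\omega$, and that $f(w_+)\le\phi(\rho-\omega)\le\phi(0)/2$ for $x>\rho$ and small $\omega$. Moreover,
$$w_-\le bx-t+\omega\le b(x-\rho)_++\omega.$$
After integration over $x$, the last two terms of (5) give at most
$$4\phi(0)\max(b,\tfrac12)\int_\rho^\infty(x-\rho)\phi(x)\,dx+o(1)\le0.081\max(b,\tfrac12)+o(1).$$

For the first term of (5), use (4) and $wy=w^2+axw$:
$$(1-\alpha)\int_Pwy\,d\mu_{\mathcal O}=(1-\alpha)\int_Pw^2\,d\mu_{\mathcal O}+aF_P(a)-\alpha ab\,g(s).$$
The polygon $P$ contains $\{0\le x\le\rho,\ 0\le w\le\rho b\}$. Indeed, its lower endpoint is at most $bx-t\le0$ there. Its upper endpoint is concave and is at least $\rho b$ at $x=0$ and at $x=\rho$. On this region $0\le y\le\rho$. Using also its reflection,
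$$\int_Pw^2\,d\mu_{\mathcal O}\ge(2\Phi(\rho)-1)\,\phi(\rho)\,(\rho b)^3/3\ge0.093\,b^3.$$

**Unshuffled part.** Each endpoint of the diagonal segment in $P(\xi)$ has absolute abscissa $s'=s(1+O(\omega))$. It moves at speed at most $s'/(t-\omega)$, and the integrand there has size $bs'\phi(s')$. Since $b/t\le1/\rho$, the two endpoints contribute at most $2s^2\phi(s)/\rho+o(1)$. If $s=\infty$, they contribute nothing.

**The total.** Up to $|F_P(a)|+o(1)$, the quantity $\mu(P)$ exceeds the Lipschitz constant by at least
$$\alpha\Bigl[2\Phi(s)-1-\frac{2s^2\phi(s)}\rho-ab\,g(s)\Bigr]-(1-\alpha)\Bigl[0.081\max(b,\tfrac12)-0.093b^3\Bigr].$$
The derivative of the first bracket in $s$ is $2\phi(s)[1-1.6s+0.8s^3-ab\,s^2]$. This is positive for $s\ge\rho$, since $ab\le1/4$. So the first bracket is at least $(1-ab)g(\rho)\ge0.249$. The second bracket is at most $0.0405$. Finally, $0.249/6-\frac56(0.0405)>0.007$. ∎

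**Lemma 3 (population run).** *Let $\theta_j=(a_j,v_j)$ and $\tau_j\ge t_0$ be given for $0\le j<J\le\eta^{-20}$, with $\|\theta_j\|$ bounded by an absolute constant. Put $K_j=\bigcap_{u<j}\{|R_{\theta_u}|\le\tau_u\}$. Suppose that for all $j<J$,*
$$\Bigl\|\int_{K_j}(x,z)\,R_{\theta_j}\,d\mu\Bigr\|\le\eta,\qquad \mu(K_j\setminus K_{j+1})\le3\eta.\tag{6}$$
*If $\eta$ is small enough in terms of $t_0$, then $\mu(K_J)\ge0.785\,\alpha$.*

*Proof.* Let $P_j$ be the polygon defined by $(a_u,\tau_u)_{u<j}$. We prove by induction that
$$\ell(\tau_j)\le a_j\le1,\qquad \|v_j\|\le\eta^{1/2}.$$
Assume this before step $j$, and let $t$ be the width of $P_j$.

Put $\omega=\eta^{1/4}$ and $\xi(z)=(z\cdot v_u)_{u<j}$. A union bound gives $\Pr(\|\xi(z)\|_\infty>\omega)\le\eta^4$. The section of $K_j$ at $z$ is $P_j(\xi(z))$, so (4) yields
$$\mu\bigl(K_j\triangle\{(x,y)\in P_j\}\bigr)=o(1)\qquad(\eta\to0).\tag{7}$$
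By (6) and Cauchy–Schwarz, $F_{P_j}(a_j)=o(1)$. Lemma 1 now gives $\ell(t)<a_j<1$.

Suppose $v_j\ne0$. Put $\zeta=z\cdot v_j/\|v_j\|$, and define $H$ using $P_j$ and $a_j$. The component of (6) along $v_j$ gives
$$\|v_j\|\int_{K_j}\zeta^2\,d\mu\le\bigl|\mathbb E[\zeta H(\xi(z))]\bigr|+\eta.$$
Clip each coordinate of $\xi(z)$ to $[-\omega,\omega]$. Since $H$ is bounded, this changes the expectation by $O(\eta^2)$. By Lemma 2, the clipped function of $z$ has Lipschitz constant at most $\eta^{1/2}(\mu(P_j)-0.006)$. Gaussian integration by parts bounds its inner product with $\zeta$ by the same number. Using (7),
$$\|v_j\|\le\frac{\eta^{1/2}(\mu(P_j)-0.006)+2\eta}{\mu(P_j)-o(1)}\le\eta^{1/2}.$$
Here $\mu(P_j)\ge0.13$, since $P_j$ contains the diagonal segment $|x|\le\rho$. Consequently, (7) also holds at $j+1$, and $\mu(P_j\setminus P_{j+1})=o(1)$.

Suppose that $a_j<\ell(\tau_j)$. Choose $t'\in(\tau_j,t)$ with $\ell(t')=a_j$. The polygon $P'=P_j\cap\{|y-a_jx|\le t'\}$ is admissible of width $t'$, so Lemma 1 gives $F_{P'}(a_j)\ge\kappa$. But $P_{j+1}\subset P'\subset P_j$ forces $F_{P'}(a_j)=o(1)$. This contradiction completes the induction.

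Finally, (7) gives $\mu(K_J)\ge\alpha(2\Phi(\rho)-1)-o(1)\ge0.785\,\alpha$. ∎

### B.6 From the Sample to the Population

Fix a small $h>0$, put $L_h=\log(1/h)$, and let $\mathbf W=[\mathbf X,\tilde{\mathbf y}]$. There is $c(h)>0$ such that, for $r\le c(h)M$, the following hold with probability at least $1-CMe^{-c(h)M}$. Here and below, $C$ does not depend on $h$ or $t_0$.

**(G1)** If $h^2M\le k\le M$ and $|D|\le k$, then $\|\mathbf W_D\|^2\le Ck\log(eM/k)$.

**(G2)** For every intersection of at most $2/h+4$ half-spaces, the number of its points from each of $\mathcal A$ and $\mathcal O$ is within $hM$ of its mean.

**(G3)** If $|T|\ge M/10$, then $\mathbf X_T^\top\mathbf X_T\succeq(M/8000)\mathbf I$.

For (G1), apply (F1) with $u=2\sqrt{k\log(eM/k)}$ and take a union bound. Note that $\tilde{\mathbf y}_D$ consists of the entries of $\mathbf x_{\varphi(D)}$. For (G2), apply (F2) to the four i.i.d. classes. For (G3), observe from (G2) that at most $M/20$ rows have absolute inner product at most $1/20$ with any given unit vector. By (G1) and (G3), every fit on at least $M/10$ rows has norm at most $C$.

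We work on this event, with $\alpha\ge1/6$, $n\le\frac34M_1$ and $m\le hM$. Define *checkpoints* as follows. Set $T_0=[M]$. While $|T_j|\ge0.78M_1$, let $T_{j+1}$ be the first retained set for which $D_j=T_j\setminus T_{j+1}$ has at least $hM$ elements. For small $h$ this set exists, $|D_j|\le2hM$, and $|T_{j+1}|\ge M/8$.

Let $\theta_j$ be the fit on $T_j$. Let $D_j^*$ consist of the $|D_j|$ indices of $T_j$ with the largest $|R_{\theta_j}(q_i)|$, and let $\tau_j$ be the smallest of these values. The next lemma shows that the refits between checkpoints have little effect.

**Lemma 4.** *For small $h$ and large $M$,*
$$\sum_{i\in D_j\triangle D_j^*}\bigl|R_{\theta_j}(q_i)^2-\tau_j^2\bigr|\le h^{6/5}M.$$

*Proof.* Let $\mathbf R$ be the residual vector of $\theta_j$. The left side equals $\|\mathbf R_{D_j^*}\|^2-\|\mathbf R_{D_j}\|^2$.

If $T_{j+1}\subset T\subset T_j$ has fit $\theta$, the normal equations give
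$$\mathbf X_T^\top\mathbf X_T(\theta-\theta_j)=-\mathbf X_{T_j\setminus T}^\top\mathbf R_{T_j\setminus T}.$$
By (G1) and (G3), $\|\mathbf X(\theta-\theta_j)\|^2\le E:=CMh^2L_h^2$.

List the indices of $D_j$ in order of deletion, sorting each batch by decreasing absolute residual. Let $b_k$ be the absolute residual of the $k$-th index at its deletion. Then
$$\sum_kb_k^2\le Q(T_j)-Q(T_{j+1})\le\|\mathbf R_{D_j}\|^2+E.$$

Let $R_{(1)}\ge R_{(2)}\ge\cdots$ be the absolute entries of $\mathbf R_{T_j}$, and put $l=\lceil h^{3/2}M\rceil$. Among the $k+l$ largest entries, at most $k-1$ precede the $k$-th deletion. At most $l$ have a current residual differing from $\mathbf R$ by more than $\sqrt{E/l}$. Hence $b_k\ge R_{(k+l)}-\sqrt{E/l}$, and so
$$b_k^2\ge R_{(k+l)}^2-2R_{(k+l)}\sqrt{E/l}.$$
By (G1),
$$\sum_{k\le l}R_{(k)}^2\le CMh^{3/2}L_h,\qquad \sum_{k\le|D_j|}R_{(k)}\le CMh\sqrt{L_h}.$$
Summing over $k$ gives $\|\mathbf R_{D_j^*}\|^2-\|\mathbf R_{D_j}\|^2\le CMh^{5/4}L_h^{3/2}\le h^{6/5}M$. ∎

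**Lemma 5.** *Suppose $\tau_u\ge t_0$ for all $u<j$. Define $K_j$ as in Lemma 3, and put $\eta=h^{1/20}$. If $h$ is small in terms of $t_0$, then*
$$\Bigl|\mu(K_j)-\frac{|T_j|}M\Bigr|\le\eta,\qquad \Bigl\|\int_{K_j}(x,z)\,R_{\theta_j}\,d\mu\Bigr\|\le\eta.$$

*Proof.* Put $\nu=h^{1/10}$. Call $i$ *exceptional* if, for some $u<j$, it belongs to $D_u\triangle D_u^*$ and $|R_{\theta_u}(q_i)|/\tau_u\notin[1-\nu,1+\nu]$. Since $j\le1/h$, Lemma 4 shows that at most $\nu M/t_0^2$ indices are exceptional.

For every other index, $i\in T_j$ implies $q_i\in(1+2\nu)K_j$, and $i\notin T_j$ implies $q_i\notin(1-2\nu)K_j$.

We next bound the shell between these two dilates. Under either component of $\mu$, the variables $R_{\theta_u}/\tau_u$ are centered and jointly Gaussian. Those with standard deviation below $1/L_h$ are all at most $1/2$ in absolute value, except with probability at most $h$. Apply (F3) to the others and their negatives. The shell then has measure at most $C\nu L_h^{3/2}$. By (G2),
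$$\bigl|T_j\triangle\{i:q_i\in K_j\}\bigr|\le Ct_0^{-2}h^{1/10}L_h^{3/2}M.\tag{8}$$
This and (G2) prove the first claim.

Let $f$ be a linear form of unit norm. Integrating (G2) over the level sets of $f^2$ shows that the sample average of $\mathbf 1_{K_j}\min(f^2,h^{-1/2})$ is within $Ch^{1/2}$ of its mean. By (G1), at most $Ch^{1/2}M$ rows exceed the truncation level, and they contribute at most $Ch^{1/2}L_h$ to the average. The population tail is also $O(h^{1/2})$. Combining this with (8) and (G1),
$$\Bigl|\frac1M\sum_{i\in T_j}f(q_i)^2-\int_{K_j}f^2\,d\mu\Bigr|\le Ct_0^{-2}h^{1/10}L_h^{5/2}.$$
Polarization and the normal equations on $T_j$ give the second claim. ∎

### B.7 Removal of the Last Shuffled Entries

Put $\mathbf e=\tilde{\mathbf y}-\mathbf x$, which is supported on $\mathcal O$, and $e_{\min}=\min_{i\in\mathcal O}|e_i|$.

**Lemma 6.** *Suppose a retained set $T'$ contains $k$ shuffled indices. Consider the batches that start from a set $T\subset T'$ with $T\cap\mathcal O\ne\emptyset$ and $Q(T)\ge\frac12\|\mathbf e_T\|^2$. Their total size is at most*
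$$80k+16m\left(3+\log_2\frac{\|\mathbf e\|^2}{e_{\min}^2}\right).$$

*Proof.* Sort $T'\cap\mathcal O$ by decreasing $|e_i|$. Let $S_l$ be the sum of the squares after the first $l$, and put $N(E)=\min\{l:S_l\le E\}$.

Suppose $E/2<Q(T)\le E$, where $E$ is an integer power of two. Let $B$ consist of those of the first $N(E/8)$ indices that remain in $T$. Then
$$S_{N(E/8)-|B|}\le\|\mathbf e_B\|^2+E/8\le4E.$$
Hence $|B|\le k_E:=N(E/8)-N(4E)$.

The current residual $\mathbf R$ is an orthogonal projection of $\mathbf e_T$. Therefore
$$Q(T)=\langle\mathbf R,\mathbf e_T\rangle\le\|\mathbf R_B\|\sqrt{2Q(T)}+\sqrt{Q(T)E/8},$$
which gives $\|\mathbf R_B\|^2\ge E/16$. A batch of the $m'\le m$ largest residuals thus lowers $Q$ by at least $m'E/(16(k_E+m))$. So the batches starting at level $E$ have total size at most $16(k_E+m)$.

The sum of $k_E$ over all levels telescopes to at most $5k$. Only levels meeting $[e_{\min}^2/2,\|\mathbf e\|^2]$ occur, and the bound follows. ∎

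*Proof of Theorem 2.* We first choose the constants. Suppose $|T|\ge M/8$ and $|T\cap\mathcal O|\le t_0M$. By (G1) and (G3), the projection of $\mathbf e_T$ onto the columns of $\mathbf X_T$ has squared norm at most $Ct_0\log(e/t_0)\|\mathbf e_T\|^2$. Fix $t_0\le10^{-5}$ so small that this implies
$$Q(T)\ge\tfrac12\|\mathbf e_T\|^2.\tag{9}$$
Then choose $h$ small in terms of $t_0$, and $c$ small in terms of $h$. We may assume that $M$ is large and $m\le cM/\log M$, since otherwise the probability bound is vacuous.

Each $e_i$ with $i\in\mathcal O$ is $\mathcal N(0,2)$. Thus, with the stated probability, (G1)–(G3) hold and $e_{\min}\ge\exp(-10^{-5}M/m)$.

We claim that the run reaches a set $T'$ with
$$|T'|\ge0.78M_1,\qquad |T'\cap\mathcal O|\le t_0M.$$
If $\alpha>1-t_0$, take $T'=[M]$. Otherwise, suppose that $T_J$ is defined and $\tau_u\ge t_0$ for all $u<J$. Lemma 5 verifies (6), so Lemma 3 gives
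$$|T_J|\ge(0.785\,\alpha-\eta)M\ge0.78M_1.$$
The next checkpoint is then defined. Sizes fall by at least $hM$ at each checkpoint, so there is a first $J$ with $\tau_J<t_0$, and it satisfies $|T_J|\ge0.78M_1$.

All but $2hM$ indices of this $T_J$ have $|R_{\theta_J}|<t_0$. Under $\mu_{\mathcal O}$ the residual is Gaussian with variance at least one. Hence (G2) gives $|T_J\cap\mathcal O|\le(0.8t_0+3h)M\le t_0M$. This proves the claim.

Inequality (9) remains valid while at least $0.75M_1\ge M/8$ indices are retained. Since $\|\mathbf e\|^2\le CM$, the bound in Lemma 6 is at most
$$80t_0M+48\cdot10^{-5}M+Cm\log M<M/200\le0.03M_1.$$
Every shuffled index is therefore deleted before the size falls to $0.75M_1$. Almost surely, every $n$-row submatrix of $\mathbf X$ has rank $r$, so the final fit is $\mathbf y$. This proves part 1, and shows that the true candidate has distance zero.

For part 2, condition on $(\mathcal S,\mathbf y)$ and fix $T$ of size $n>r$. Almost surely $\tilde{\mathbf y}_T\ne0$. The subspaces whose restriction to $T$ contains this vector form a null set. There are finitely many sets $T$ and finitely many candidates, so Assumption 2 gives $d_k>0$ for every other candidate, almost surely. ∎

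### B.8 Failure at Shuffled Fraction 8/9

Let $\gamma\le\alpha\le1/9$, so that $p\le1/8$, and put $a_*=2.24p\le0.28$.

**Lemma 7.** *Let $P$ have finite width $t\ge\gamma/2$. Suppose that for all $u,v$,*
$$0\le a_u\le a_*,\qquad |a_u-a_v|\le\tfrac13\max(\tau_u,\tau_v).\tag{10}$$
*Put $a^+=\min\{a_*,\min_u(a_u+\tau_u/3)\}$ and $a^-=\max\{0,\max_u(a_u-\tau_u/3)\}$. Then $F_P(a^+)\le-\kappa$ and $F_P(a^-)\ge\kappa$ for some $\kappa=\kappa(\gamma)>0$.*

*Proof.* We begin with two estimates for $0\le a\le0.28$.

**Truncation.** Let $\mathbf Z$ be standard Gaussian in $\mathbb R^3$. The norm of $\mathbf Z+(b,0,0)$ has density $(w/b)[\phi(w-b)-\phi(w+b)]$. Hence the inner integral in (3) equals
$$-ax\Pr\bigl(\|\mathbf Z+(ax,0,0)\|\le t\bigr).$$
This probability decreases in $x\ge0$. Averaging it against the density $2x^2\phi(x)$ on $[0,\infty)$ gives
$$2\int_0^3x\phi(x)\int_{-t}^tw\phi(ax+w)\,dw\,dx\le-g(3)\,a\,g(t/\sigma).\tag{11}$$

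**A wedge.** For $t/3\le D\le0.28$ and either sign,
$$2\int_0^tw\int_{3-w/D}^3x\phi(x)\phi(ax\pm w)\,dx\,dw\ge\frac{0.0093\,c_3t^3}{D}.\tag{12}$$
To see this, put $d=w/D\in[0,3]$. Then $\phi(ax\pm w)\ge\phi(3a+w)\ge\phi(0.84)e^{-d/2}$. Also,
$$\int_{3-d}^3x\phi(x)\,dx=\phi(3)\bigl(e^{3d(1-d/6)}-1\bigr)\ge3\phi(3)\,d\,e^{d/2}.$$
The last step uses $e^u-1\ge ue^{u/2}$ and $1-d/6\ge\max(\frac12,e^{-d/4})$. Now (12) follows from $3\phi(3)e^{-0.84^2/2}>0.0093$.

By (10), the slope of a narrowest strip lies in $[a^-,a^+]$. We take $x\ge0$ in the rest of the proof.

**The upper endpoint.** Let $a=a^+$. Then $w_+\le t$ everywhere, and $s\le t/(1-a)$. On $[0,3]$ we have $w_+\ge0$ and $w_-\le-t$. The last inequality is clear if $a=a_*$. If $a=a_v+\tau_v/3$, it follows from $a_u-a\le(\tau_u-\tau_v)_+/3$.

By (11) and the monotonicity of $g(s)/s^3$, the diagonal and the full slices $[-t,t]$ over $[0,3]$ contribute to (2) at most
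$$\sigma^3g(t/\sigma)\,f(a),\qquad f(a)=\frac p{(1-a)^2}-\frac{g(3)\,a}{(1+a^2)^{3/2}}.$$
On $[0,0.28]$ the function $f$ is convex, and $2.24\,g(3)(1-a)^2(1+a^2)^{-3/2}\ge1.006$. Hence $f(a_*)\le-0.006p$.

If $a=a_*$, then $w_-\le-t$ for all $x$. The slices beyond $3$ then contribute nonpositively, and we are done.

Otherwise $a=a_v+D$ with $D=\tau_v/3\le a$, and $w_+\le D(3-x)$. The slices beyond $3$ again contribute nonpositively, and the positive wedge in (12) is missing from $P$. Convexity gives $f(a)\le p(1-a/a_*)$, so $D\,f(a)_+\le pa_*/4\le0.00875$. By (1) and (12),
$$F_P(a)/(1-\alpha)\le(0.00875-0.0093)\,c_3t^3/D.$$

**The lower endpoint.** Let $a=a^-$. In the same way, $w_-\ge-t$ everywhere, while $w_-\le0$ and $w_+\ge t$ on $[0,3]$. Also $s\ge t$.

If $a=0$, then $w_+\ge t$ everywhere. Every slice contributes nonnegatively, so $F_P(0)\ge\alpha g(t)$.

Otherwise $a=a_v-D$ with $D=\tau_v/3\le a_*-a$, and $w_-\ge-D(3-x)$. The slices beyond $3$ contribute nonnegatively, and the negative wedge is missing. By (1)–(3) and (12),
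$$\frac{F_P(a)}{1-\alpha}\ge\frac{c_3t^3}D\Bigl[0.0093-D\,\bigl(a-p(1-a)\bigr)_+\Bigr].$$
The subtracted term is at most
$$(1+p)(a_*-a)(a-\alpha)_+\le\tfrac98\cdot\tfrac14\bigl(0.28-\tfrac19\bigr)^2<0.0081.$$
All the margins above are bounded below in terms of $\gamma$. ∎

*Proof of Theorem 3.* Apply (F5) to each i.i.d. class, in dimension one for $\mathcal A$ and dimension two for $\mathcal O$. With probability tending to one, the sample averages of $1,x^2,xy,y^2$ over all convex planar sets are within $o(1)$ of their $\mu$-integrals. This event does not depend on the batch sizes.

Let $a_u$ be the slope in round $u$, and let $\tau_u$ be the smallest absolute residual deleted in that round. The first slope is $\alpha+o(1)$, which lies in $(0,a_*)$.

Suppose the past rounds satisfy (10), and let $P$ be their polygon. All retained points lie in $P$, and all points in its interior are retained. The boundary of $P$ is $\mu$-null. Thus, uniformly for $0\le a\le1$,
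$$\frac1M\sum_{i\in T}x_i(\tilde y_i-ax_i)=F_P(a)+o(1).$$
The narrowest strip gives $\gamma-o(1)\le\mu(P)\le0.8t/0.72$, so $t\ge\gamma/2$.

The left side of the display decreases in $a$ and vanishes at the next slope. By Lemma 7, that slope lies in $(a^-,a^+)$, so (10) persists. By induction, every fitted slope lies in $[0,0.28]$. A set free of shuffled indices would give slope one, so shuffled indices remain. ∎
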